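# When the refractory period matters, it suffices: approximating arbitrary dynamics with one mean-field population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weistuch, Mujica-Parodi and Dill showed that a refractory state lets a single type of neuron produce complex collective oscillations. We ask how far this mechanism reaches. We keep their discrete-time mean-field model and its logistic firing rule, and vary only the distribution of the refractory period. Suppose that, at a given equilibrium firing probability and feedback gain, one distribution is linearly stable and another is unstable. We prove that for any sufficiently large mean refractory period, the slow envelopes of the population's waves can then uniformly approximate any inward-pointing vector field on a ball of any dimension. All four original parameters stay fixed, and any finite number of further moments can be held at suitable values. The result covers both excitatory and inhibitory populations. An exponential moment, in contrast, limits the dynamics. At these parameters, distributions whose tails decay on a time scale $\sigma$ have maximal attractor dimension $\sigma^{1+o(1)}$.

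## Introduction

How much collective behavior can one population of identical neurons produce? In the differential equations of Wilson and Cowan, even a simple oscillation needs two populations [1]. Weistuch, Mujica-Parodi and Dill (WMD) kept the refractory fraction as a dynamical variable and used Maximum Caliber to obtain a map of the plane [2]. Their simulations show multi-frequency waves under pure excitation and chaos under pure inhibition.

In that model, however, the refractory period is geometrically distributed. Related studies also find particular behaviors for particular distributions. A continuous-time version oscillates with one population and is numerically chaotic with two [3]. Absolute refractory periods can give periodic waves [4,5] and, numerically, chaos [6]. In the analogous epidemic cycle, non-exponential immunity gives oscillations [7], and a distribution with two time scales gives two stable cycles in simulations [8]. These results leave open what a refractory period can do in principle.

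General realization theorems for delay equations do not settle the question. Those of Hale, Faria and Magalhães, and Choi and LeBlanc choose the nonlinearity to fit the target [9,10]. Buono and LeBlanc prescribe critical eigenvalues using coefficients of unrestricted sign [11]. Stelzer and Yanchuk emulate networks by modulating the feedback externally [12]. In the WMD model the nonlinearity is given and there is no external clock. The memory must also be a probability distribution.

Here we show that the distribution alone is enough. First, we locate the parameters at which it affects linear stability. Second, we show that at all such parameters, once the mean is large enough, it can encode arbitrary dynamics. Third, we find the sharp exponent relating the length of its tail to the dimension of the attractor. We know of no earlier realization theorem for an autonomous scalar equation in which only a probability kernel varies.

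### The physics of the model

Each neuron cycles through quiescent, active and refractory states. When a fraction $a$ of the population is active, a quiescent neuron fires with probability
$$f(a)=\frac{e^{h+Ja}}{1+e^{h+Ja}}.$$
An active neuron becomes refractory with probability $\alpha=p^{AR}\in(0,1]$. It then stays refractory for a random number $T\ge1$ of steps.

We call $\rho_j=\Pr(T=j)$ the *law*, and write $S_j=\Pr(T\ge j)$ and $\mu=\langle T\rangle$. WMD take $S_j=(1-p^{RQ})^{j-1}$, so their four parameters are $h$, $J$, $\alpha$ and $\mu=1/p^{RQ}$. Unless stated otherwise, our laws have finite support, with largest point $L$. Each neuron therefore still has finitely many states.

#### The mean-field equations

The active and quiescent fractions obey
$$a_{t+1}=(1-\alpha)a_t+q_tf(a_t),\qquad q_t=1-a_t-\alpha\sum_{j=1}^LS_ja_{t-j}.\tag{1}$$
This defines a map $F$ on the simplex $\Omega$ of nonnegative histories $\mathbf a=(a_t,\dots,a_{t-L})$ with $q_t\ge0$. The simplex is forward invariant, since $q_{t+1}=(1-f(a_t))q_t+\alpha\sum_j\rho_ja_{t-j}$.

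At an equilibrium $a^*$, put
$$p=f(a^*),\qquad k=\alpha p,\qquad M=\alpha Ja^*(1-p),\qquad \gamma=1-\alpha-p+M.$$
We call $(\alpha,p,\gamma)\in(0,1]\times(0,1)\times\mathbb R$ the *operating point*. Conversely, an operating point and a mean $\mu$ determine
$$a^*=\frac1{1+\alpha\mu+\alpha/p},\qquad J=\frac{M}{\alpha(1-p)a^*},\qquad h=\log\frac p{1-p}-Ja^*.\tag{2}$$
Thus fixing the operating point and the mean fixes all four WMD parameters.

The eigenvalues at the equilibrium are the zeros of
$$D(z)=z-\gamma+k\sum_jS_jz^{-j}.\tag{3}$$
A law is *stable* if $D$ has no zero in $|z|\ge1$, and *unstable* if it has a zero in $|z|>1$. An operating point is *sensitive* if laws of both kinds exist. The two laws may have different means.

### Model properties

We first ask where the refractory period matters. Let $\gamma_\pm=1-k/2\pm\sqrt{2k+k^2/4}$.

**Theorem 1.**

(a) *If $-1<\gamma\le\gamma_-$, every law is stable. If $\gamma=-1$, no law is unstable.*

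(b) *If $\gamma\le-1-k$ or $\gamma\ge\gamma_+$, no law is stable.*

(c) *The operating point is sensitive in the inhibitory window $-1-k<\gamma<-1$, where $J<0$, and in the excitatory window $\gamma_-<\gamma<1-k/2+\sqrt{2k}$, where $J>0$.*

The proof is in Appendix A. One interval, of length less than $k^{3/2}/11$, is left unclassified. The results below apply to every sensitive point, including any in that interval.

Next, let $\mathbb B$ be the closed unit ball in $\mathbb R^d$. A *target* is a continuous vector field $V$ on $\mathbb B$ with $V(x)\cdot x<0$ on the boundary. The model *realizes $V$ to accuracy $\eta$* if there are

- a compact set $U\subset\Omega$ with $F(U)\subset\operatorname{int}U$,
- a smooth readout $\Pi:U\to\mathbb B$ with a continuous right inverse, and
- a time step $\tau\in(0,\eta)$,

such that
$$\left|\frac{\Pi(F\mathbf a)-\Pi(\mathbf a)}{\tau}-V(\Pi(\mathbf a))\right|<\eta\qquad\text{for all }\mathbf a\in U.\tag{4}$$
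So an open set of population states follows the field $V$, up to a small error in velocity, for all future time. This property survives small changes of $h$, $J$, $\alpha$ and $\rho_1,\dots,\rho_L$.

**Theorem 2.** *Fix a sensitive operating point. There is a $\mu_0$ such that, for every $\mu>\mu_0$ and every integer $K\ge1$, some law $\rho^\circ$ of mean $\mu$ has the following property. For every dimension $d$, every target $V$ and every $\eta>0$, there is a law $\rho$ such that*

(i) *$\rho$ has exactly the same first $K$ moments as $\rho^\circ$;*

(ii) *$\sum_j|\rho_j-\rho_j^\circ|<\eta$;*

(iii) *the model (1), with law $\rho$ and parameters (2), realizes $V$ to accuracy $\eta$.*

*The conclusion holds in particular for $h=-5$, $\alpha=0.8$, $\mu=100$ and $J=121(5-\log49)\approx134.1$.*

The parameters and $\rho^\circ$ are chosen before the target. The values of $h$, $\alpha$ and $\mu$ in the last sentence are those of WMD's excitatory simulations.

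The mechanism has three parts. A faint ripple in the tail of the law creates many nearly neutral waves, with frequencies and complex gains of our choice (Appendix B). Cubic interactions among such waves can implement a neural network in the wave powers (Appendix C). Finally, the logistic rule supplies those interactions (Appendix D). Each coordinate of the readout is, up to a constant, the product of two wave powers.

**Corollary.** *The laws satisfying (i) and (ii) include laws with arbitrarily many disjoint attracting sets, laws with attracting sets of arbitrarily large Hausdorff dimension, and laws with positive topological entropy.*

Finitely many moments therefore do not, in general, bound the complexity of the dynamics. One exponential moment does. Let $\mathcal A=\bigcap_tF^t(\Omega)$ be the global attractor, and let $\dim$ denote upper box dimension.

**Theorem 3.** *For all $h$, $J$ and $\alpha$, every law with $\langle e^{T/\sigma}\rangle\le2$ satisfies*
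$$\dim\mathcal A\le1+\sigma\log(\sigma+3+|J|/4).$$
*Conversely, fix an operating point and a mean $\mu$ as in Theorem 2, and let $\theta<1$. For every sufficiently large $\sigma$, some law of mean $\mu$ with $\langle e^{T/\sigma}\rangle\le2$ has $\dim\mathcal A\ge\sigma^\theta$.*

The corollary and Theorem 3 are proved in Appendix E.

## Discussion

WMD proposed that refractoriness can account for rhythms usually attributed to several cell types. At sensitive operating points, Theorem 2 extends this proposal to every finite-dimensional vector field, in the approximate sense of Eq. (4). No synaptic structure is needed, because the target is stored entirely in the recovery times.

The same result limits inference. Maximum Caliber selects one model from a few measured averages. Here the firing rule and many moments of the refractory period can be known exactly while the slow collective dynamics remain arbitrary. By Theorem 3, a bound on the tail does restrict their dimension.

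Our waves have small amplitudes and slow envelopes, and our laws are finely tuned. We make no claim that real neurons use them. We also do not treat finite populations or continuous time, and Eq. (4) does not control derivatives of the error.

## Appendix A: Locating the sensitive operating points

We prove Theorem 1 by comparing moduli, as is usual for delay-independent stability [13]. For a sequence $x_j$, write $\hat x(z)=\sum_jx_jz^{-j}$. Then
$$(z-1)D(z)=k[P(z)-\hat\rho(z)],\qquad P(z)=1+\frac{(z-1)(z-\gamma)}k,\tag{A1}$$
$$D(1)=1-\gamma+k\mu,\qquad D(-1)=-1-\gamma-k\Pr(T\text{ odd}).\tag{A2}$$
Since $D(z)\sim z$ at infinity, a stable law has $D(1)>0>D(-1)$. The law $T\equiv1$ has $zD(z)=z^2-\gamma z+k$, so it is stable when $|\gamma|<1+k$.

Direct expansion gives
$$k^2\big(|P(e^{i\omega})|^2-1\big)=2(1-\cos\omega)\,b(\cos\omega),$$
where $b$ is the affine function with
$$b(-1)=(1+\gamma)(1+\gamma+k),\qquad b(1)=(\gamma-\gamma_-)(\gamma-\gamma_+).$$
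Note that $-1<\gamma_-<1<\gamma_+$. If $-1<\gamma\le\gamma_-$ or $\gamma\ge\gamma_+$, then $|P|>1\ge|\hat\rho|$ on the unit circle except at $1$. In these ranges, $1$ is the only point of the circle where $D$ can vanish.

*Part (a).* For $-1<\gamma\le\gamma_-$, every law has $D(1)>0$. No zero can then cross the circle along the segment joining a given law to $T\equiv1$. The case $\gamma=-1$ follows by continuity.

*Part (b).* If $\gamma\le-1-k$, every law has $D(-1)\ge0$. If $\gamma\ge\gamma_+$, we need only consider laws with $D(1)>0$. They form a convex set, so they all have the same number of zeros in $|z|>1$. The product of the zeros of $P$ is $\gamma+k>1$, so one of them lies in $|z|>1$. By Hurwitz's theorem, $P(z)-z^{-n}$ has a zero there for large $n$. Hence that number is positive.

*Part (c).* In both windows $|P(e^{i\omega})|<1$ for some $\omega$, and we may take $\omega/\pi$ irrational. The points $e^{-ij\omega}$, with $j$ odd and larger than any given bound, are dense in the circle. Finitely many of them therefore contain $P(e^{i\omega})$ in the interior of their convex hull. This persists when $e^{i\omega}$ is replaced by a nearby $z$ with $|z|>1$. By Eq. (A1), we have shown:

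$(\ast)$ *If $|P|<1$ somewhere on the unit circle, there are unstable laws supported on arbitrarily large odd integers.*

For $|\gamma|<1+k$ we already have a stable law. Otherwise, let $T$ take two adjacent integer values with mean $\mu=(\gamma-1)/k\ge1$. Then
$$D(z)=(z-1)\Big[1-k\sum_jS_j(z^{-1}+\dots+z^{-j})\Big].$$
The variance of $T$ is at most $1/4$, so in the excitatory window
$$k\sum_jjS_j=\tfrac k2\langle T(T+1)\rangle\le\tfrac k2(\mu+\tfrac12)^2<1.$$
Thus the only zero in $|z|\ge1$ is $1$, and $D'(1)>0$. Mixing in a little of a law with larger mean moves this zero inside the disc.

Finally, $M=0$ corresponds to $\gamma=1-\alpha-p\in(-1,1)$, where $b(1)=\alpha^2(1-p)+p^2(1-\alpha)>0$. This value lies in $(-1,\gamma_-)$. That gives the stated signs of $J$, and shows that $J\ne0$ at every sensitive point. ∎

## Appendix B: Placing eigenvalues with a probability distribution

Let $\zeta$ be a nonreal point of the unit circle. We call a law *critical of order $m$ at $\zeta$* if $\rho_1,\dots,\rho_{3m+1}>0$ and the only zeros of $D$ in $|z|\ge1$ are $\zeta$ and $\bar\zeta$, each of multiplicity $m$.

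**Lemma 1.** *At a sensitive operating point there is a critical law of order $1$, with $\zeta$ outside any prescribed finite set.*

*Proof.* By Theorem 1(a,b), either $b(-1)<0$ or $b(1)<0$, so $(\ast)$ applies. Take a stable law, and an unstable law supported on odd integers that exceed the stable law's mean. By Eq. (A2), $D(1)>0>D(-1)$ along the segment joining them.

Let $L\ge4$ exceed both supports by at least two. Along the segment, $z^LD(z)$ is divisible by $z^2$. Now mix a small fixed amount of the uniform law on $\{1,\dots,L\}$ into the whole segment. The endpoints stay stable and unstable, and the signs of $D(\pm1)$ persist. At least two zeros of $z^LD$ stay in $|z|<1/2$.

Consider the first law on the segment that is not stable. Its zeros lie in the closed disc, and some nonreal pair lies on the circle. Factor
$$z^LD(z)=z^{L+1}-\gamma z^L+kz^{L-1}+kS_2z^{L-2}+\dots+kS_L=(z^2+g_1z+g_2)W(z)$$
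over the reals, with the zeros of the quadratic in $|z|<1/2$.

Perturb $W$ by rotating one such pair slightly along the circle and shrinking all its other zeros slightly. Then adjust $g_1$ to restore the coefficient $-\gamma$, and $g_2$ to restore the coefficient $k$. The inequalities $1>S_2>\dots>S_L>0$ persist, so the new polynomial comes from a law. ∎

For a critical law, define the nonzero constants $D_m$ and $\beta$ by
$$D(\zeta e^u)=D_mu^m+O(u^{m+1}),\qquad \beta=-D_m(\zeta-1)/k.$$
A *profile of order $m$* is a function
$$E(s)=Q(s)+\tilde\varphi(s),\qquad \tilde\varphi(s)=\int_0^\ell\varphi(t)e^{-st}\,dt,$$
with no zeros in $\operatorname{Re}s>0$. Here $Q$ is a monic complex polynomial of degree $m$, and $\varphi\in C^1([0,\ell];\mathbb C)$. A profile has finitely many zeros $s_l$ on the imaginary axis.

The next lemma replaces the local factor $u^m$ by any profile. Its key feature is that, once $m\ge2$, this leaves the mean unchanged.

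**Lemma 2.** *Let $\rho$ be critical of order $m$ at $\zeta$, with mean $\mu$, and let $E$ be a profile of order $m$. For small $\varepsilon>0$ there are laws $\rho^\varepsilon$, positive for $1\le j\le\ell/\varepsilon$ and converging to $\rho$ in total variation, with the following properties.*

(a) *$\varepsilon^{-m}D_\varepsilon(\zeta e^{\varepsilon s})\to D_mE(s)$ locally uniformly on $\mathbb C$.*

(b) *The zeros of $D_\varepsilon$ in $|z|\ge1$ are exactly the points $\zeta e^{\varepsilon s_l}$ and their conjugates, with the multiplicities of the $s_l$.*

(c) *If $m\ge2$, the first $m-1$ moments are unchanged, and $D_\varepsilon-D\to0$ uniformly on $|z|\ge1$.*

(d) *If $m=1$, the new mean can be any preassigned number greater than $\mu+|\beta|\ell^2\max|\varphi|$, and $D_\varepsilon\to D$ on the unit circle away from $1$.*

*Proof.* Fix $A>2|\beta|\max|\varphi|$ and let $n=\lfloor\ell/\varepsilon\rfloor$. We set $\rho^\varepsilon=\rho+t+\xi$, where
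$$t_j=\varepsilon^{m+1}\big[A+2\operatorname{Re}\big(\beta\zeta^j\varphi(\varepsilon j)\big)\big]\quad(1\le j\le n),\qquad t_j=0\quad(j>n).$$
The real correction $\xi$ is supported on $j\le3m+1$. We require the Taylor polynomial of $\hat\xi(\zeta e^u)$ of degree $m-1$ to be
$$\beta\big[\varepsilon^mQ(u/\varepsilon)-u^m\big].$$
We also require $\sum_jj^i(t_j+\xi_j)=0$ for $0\le i<m$. When $m=1$, we add the condition $\sum_jj(t_j+\xi_j)=A\ell^2/2$.

These are at most $3m+1$ conjugation-symmetric Hermite interpolation conditions at $\zeta$, $\bar\zeta$ and $1$. They can be solved by a linear map independent of $\varepsilon$. All the data are $O(\varepsilon)$. Indeed $\sum_jj^it_j=O(\varepsilon^{m-i})$, and for $m=1$ summation by parts gives $\sum_jjt_j=A\ell^2/2+O(\varepsilon)$. Hence $\xi=O(\varepsilon)$, and $\rho^\varepsilon$ is a law with the stated positivity and moments.

By Eq. (A1),
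$$D_\varepsilon-D=-k\,\frac{\hat t+\hat\xi}{z-1}=k\sum_j(t_j+\xi_j)(z^{-1}+\dots+z^{-j}).\tag{B1}$$
At $z=\zeta e^{\varepsilon s}$, the terms $\beta\zeta^j\varphi(\varepsilon j)$ in $\hat t$ form a Riemann sum. The other terms carry a factor $\zeta^{-j}$ or $\zeta^{-2j}$, and contribute $O(\varepsilon^{m+1})$ by summation by parts. Thus, for bounded $s$,
$$\hat t=\varepsilon^m[\beta\tilde\varphi(s)+O(\varepsilon)],\qquad \hat\xi=\varepsilon^m[\beta(Q(s)-s^m)+O(\varepsilon)].$$
This proves (a).

Next we place the zeros exactly. Let $m_l$ be the multiplicity of $s_l$. The functions $t^ie^{-s_lt}$ with $i<m_l$ are linearly independent on $[0,\ell]$. So the map $\psi\mapsto(\tilde\psi^{(i)}(s_l))_{l,\,i<m_l}$ is a bijection on some finite-dimensional space of smooth functions.

Replace $\varphi$ by $\varphi+\psi$, keeping $A$ fixed. The corresponding derivatives of $\varepsilon^{-m}D_\varepsilon(\zeta e^{\varepsilon s})$ are real-affine in $\psi$, and they converge to $D_m$ times that bijection. They therefore all vanish for some $\psi=\psi_\varepsilon\to0$. We make this choice, which preserves positivity and all the estimates above.

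It remains to exclude other zeros. Take $z=\zeta e^u$ with $\operatorname{Re}u\ge0$ and $|u|\le u_0$, where $u_0$ is small and fixed. Then
$$|D|\ge\tfrac12|D_m||u|^m,\qquad |D_\varepsilon-D|=O\Big(\varepsilon|u|^m+\sum_{i<m}\varepsilon^{m-i}|u|^i\Big).$$
For a large fixed $R$ and small $\varepsilon$, there are no zeros with $R\varepsilon\le|u|\le u_0$. For $|u|\le R\varepsilon$, part (a) and Hurwitz's theorem allow only the zeros already placed. The same holds near $\bar\zeta$.

On the rest of $|z|\ge1$, the function $|D|$ is bounded below. If $m\ge2$, Eq. (B1) gives $|D_\varepsilon-D|\le k\sum_jj|t_j+\xi_j|=O(\varepsilon)$. This proves (b) and (c) in that case.

If $m=1$, the oscillating part of $t$ has partial sums $O(\varepsilon^2)$. Hence, uniformly on $|z|\ge1$,
$$D_\varepsilon-D=kA\varepsilon^2\sum_{j=1}^n(n+1-j)z^{-j}+O(\varepsilon).$$
The sum has modulus at most $2n/|z-1|$, so the perturbation is $O(\varepsilon)$ away from $1$. Its real part is at least $-(n+1)/2$, by positivity of the Fejér kernel and the minimum principle. Also $D(1)>0$, because $D$ has no zero in $[1,\infty)$. Thus $\operatorname{Re}D_\varepsilon>0$ on a fixed neighborhood of $1$ in $|z|\ge1$. This proves (b) and (d). ∎

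**Lemma 3.** *The following profiles exist, where "zeros" means zeros in $\operatorname{Re}s\ge0$.*

(a) *A profile of order $1$, with $\ell=1$ and $\varphi\equiv2$, whose only zero is a double zero at $0$.*

(b) *For each $m\ge2$, a profile of order $2$ whose only zero is an $m$-fold zero at $0$.*

(c) *A profile of any order $m$ whose zeros are finitely many prescribed distinct imaginary points $i\nu_j$, with prescribed nonzero derivatives there.*

*Proof.* If $g$ is a probability density on $[0,1]$, the only zero of $1-\tilde g$ is a simple zero at $0$. For (a), take $g(t)=2(1-t)$ and observe that
$$s(1-\tilde g(s))=s-2+2\int_0^1e^{-st}\,dt.$$

Let $\mathcal G$ be the set of functions $1+\tilde g$ with $g\in C_c^\infty((0,\infty);\mathbb C)$. It is closed under products and imaginary translations. Integration by parts shows that a monic polynomial times an element of $\mathcal G$ has the form $Q+\tilde\varphi$. Fix $\chi=1-\tilde g\in\mathcal G$ with $g$ a probability density on $[0,1]$. Then $s^2\chi^{m-2}$ proves (b).

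For (c), take
$$E(s)=(s+1)^m\,w(s)\prod_j\chi(s-i\nu_j).$$
We need a zero-free $w\in\mathcal G$ with given values $e^{c_j}$ at the points $i\nu_j$. By linear interpolation in a fixed finite-dimensional space, choose $g_n$ with $\tilde g_n(i\nu_j)=e^{c_j/n}-1$ and $\|g_n\|_1\to0$. Then $w=(1+\tilde g_n)^n$ works for large $n$. ∎

## Appendix C: Building a vector field from interacting waves

Let $e_1,\dots,e_n$ be the basis vectors of $\mathbb Z^n$, which we call *carriers*. The *sidebands* are the vectors $s=e_a+e_b-e_c$ with $c\notin\{a,b\}$, where $a=b$ is allowed. A sideband determines $\{a,b\}$ and $c$. Let $\mathcal J$ be the set of all carriers and sidebands. We consider the equations
$$\dot z_j=\lambda_jz_j+\kappa_jN_j(z),\qquad N_j(z)=\sum_{\substack{j_1,j_2,j_3\in\mathcal J\\ j_1+j_2-j_3=j}}z_{j_1}z_{j_2}\bar z_{j_3}.\tag{C1}$$
They commute with the torus action $z_j\mapsto e^{ij\cdot\vartheta}z_j$, $\vartheta\in\mathbb R^n$.

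A *trap* is a compact set defined by finitely many smooth inequalities $\Gamma_i\le0$, with $\dot\Gamma_i<0$ at every point of the set where $\Gamma_i=0$.

**Lemma 4.** *For every target $V$ and every $\eta>0$, there are $n$, real $\lambda_j$ and complex $\kappa_j\ne0$ such that Eq. (C1) has a trap $\mathcal U$ with a smooth map $x:\mathcal U\to\mathbb B$ satisfying $|\dot x-V(x)|<\eta$. The map $x$ has a continuous right inverse. Both $x$ and the functions defining $\mathcal U$ are torus invariant.*

*Proof.* We first design equations for the carrier powers $I_a=|z_{e_a}|^2>0$, of the form
$$\dot I=(r_aI_a)_a+\sum_{s=e_a+e_b-e_c}t_s\,I_aI_bI_c\,s,\tag{C2}$$
with arbitrary real $r_a$ and $t_s$. We then obtain them from Eq. (C1). The use of a hidden layer to approximate a vector field follows [14].

*Step 1: a network of powers.* For distinct $a,b,c$, we have $(e_a+e_b-e_c)+(e_a+e_c-e_b)=2e_a$. So Eq. (C2) can contain any multiple of $I_aI_bI_c$ in the equation for $I_a$ alone.

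Group the carriers into pairs, called units. Using also the two sidebands internal to a pair, we can give its powers $I,I'$ the equations
$$\dot I=\Lambda I\,(g-2II'+I'^2),\qquad \dot I'=\Lambda I'\,(g-2II'+I^2).$$
Here $\Lambda>0$ is the unit's rate. Its input $g$ is any constant plus any linear combination of products of two distinct powers from other units. In the coordinates $Y=II'$ and $\theta=\log(I/I')$,
$$\dot Y=2\Lambda Y\,[g-Y(2-\cosh\theta)],\qquad \dot\theta=-2\Lambda Y\sinh\theta.\tag{C3}$$

Take $d$ output units $u$ of rate $1$, and set $x_u=Y_u-2$. Take finitely many hidden units $l$, with a common rate $\Lambda$ and inputs $g_l=1+w_l\cdot x$, where $|w_l|\le1/2$. One hidden unit, labelled $o$, has $w_o=0$. Give the output units the inputs
$$g_u=W_{uo}+\sum_{l\ne o}W_{ul}I_oI_l.$$

Consider the compact set on which $|x|\le1$, every $|\theta|\le\epsilon_1$, and every $|Y_l-g_l|\le\epsilon_1$. There, uniformly in $\Lambda$,
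$$\dot x_u=2(2+x_u)\Big[\sum_lW_{ul}\sqrt{1+w_l\cdot x}-2-x_u\Big]+O(\epsilon_1).$$
The functions $\sqrt{1+w\cdot x}$ with $|w|\le1/2$ span a dense subspace of $C(\mathbb B)$. As in [15], this holds because their derivatives in $w$ at $0$ are nonzero multiples of all monomials. So we can choose $w_l$ and $W_{ul}$, and then $\epsilon_1$, to make $|\dot x-V(x)|<\eta$ everywhere and $\dot x\cdot x<0$ on $|x|=1$.

By Eq. (C3), the flow points inward on the faces $|\theta|=\epsilon_1$. On the faces $Y_l-g_l=\pm\epsilon_1$,
$$\frac d{dt}(Y_l-g_l)=2\Lambda Y_l\,[\mp\epsilon_1+O(\epsilon_1^2)]+O(1).$$
For small $\epsilon_1$ and then large $\Lambda$, the set is therefore a trap for Eq. (C2). We now fix this system and this trap.

*Step 2: sidebands produce the network.* For $s=e_a+e_b-e_c$, write $Z_s=z_{e_a}z_{e_b}\bar z_{e_c}$. Let $n_s=1$ if $a=b$ and $n_s=2$ otherwise, and put $\psi_s=1-it_s/(2n_s^2)$. For a large number $G$, choose
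$$\lambda_{e_a}=r_a/2,\qquad \kappa_{e_a}=iG,\qquad \lambda_s=-G^2,\qquad \kappa_s=G\psi_s.$$
Set $y_s=Gz_s-\psi_sn_sZ_s$. Let $\mathcal U$ be the set on which $I$ lies in the trap of Step 1 and every $|y_s|\le\epsilon_2$.

On $\mathcal U$ the sidebands are $O(1/G)$. Hence $N_s=n_sZ_s+O(1/G)$ and $\dot Z_s=O(G)$, which give
$$\dot y_s=-G^2y_s+O(G).\tag{C4}$$

For the carriers, note that $N_j=\partial H/\partial\bar z_j$, where
$$H=\tfrac12\sum_{j_1+j_2=j_3+j_4}z_{j_1}z_{j_2}\bar z_{j_3}\bar z_{j_4}.$$
The terms of $H$ with no sideband contribute $(2\sum_bI_b-I_a)z_{e_a}$ to $N_{e_a}$. Since $\kappa_{e_a}$ is imaginary, they do not change $I_a$. The terms with exactly one sideband sum to $\sum_sn_s(\bar z_sZ_s+z_s\bar Z_s)$. All other terms contribute $O(G^{-2})$ to $N_{e_a}$. It follows that
$$\dot I=(r_aI_a)_a-2\sum_sn_s\operatorname{Im}(Gz_s\bar Z_s)\,s+O(1/G).$$

Substituting $Gz_s=\psi_sn_sZ_s+y_s$ gives Eq. (C2) with an error $O(\epsilon_2+1/G)$. Choose $\epsilon_2$ small and then $G$ large. The strict inequalities of Step 1 persist, and Eq. (C4) makes the flow point inward on $|y_s|=\epsilon_2$. A right inverse of $x$ is obtained by taking $\theta=0$, $Y_l=g_l$, positive real carriers and $y_s=0$. ∎

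## Appendix D: Deriving the wave equations from the population

We now prove Theorem 2.

*Step 1: the nonlinearity.* Put $v_t=J(a_t-a^*)$, so that $p/f(a_t)=p+(1-p)e^{-v_t}$. Solve the first equation of (1) for $q_t$, substitute into the second, and multiply by $pJ$. This gives the exact equation
$$v_{t+1}-\gamma v_t+k\sum_jS_jv_{t-j}+M(e^{-v_t}-1+v_t)+(1-p)\big(v_{t+1}-(1-\alpha)v_t\big)(e^{-v_t}-1)=0.\tag{D1}$$
The law enters only the linear part.

Write the nonlinear part as one half of a symmetric bilinear form, plus one sixth of a symmetric trilinear form, plus $O(v^4)$. On exponential sequences $x^t,y^t,w^t$, these forms multiply the product of their arguments by
$$B(x,y)=M-(1-p)(x+y-2+2\alpha),$$
$$C(x,y,w)=-M+(1-p)(x+y+w-3+3\alpha).$$
Define
$$X(x,y,w)=C(x,y,w)-\frac{B(x,yw)B(y,w)}{D(yw)}-\frac{B(y,xw)B(x,w)}{D(xw)}-\frac{B(w,xy)B(x,y)}{D(xy)}.$$
The only property of the nonlinearity that we need is the nonvanishing of
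$$X_0=X(\zeta,\zeta,\bar\zeta)=C(\zeta,\zeta,\bar\zeta)-\frac{2B(\zeta,1)B(\zeta,\bar\zeta)}{1-\gamma+k\mu}-\frac{B(\bar\zeta,\zeta^2)B(\zeta,\zeta)}{D(\zeta^2)}.\tag{D2}$$

*Step 2: the reference law.* By Lemma 1, take a critical law of order $1$ with $\zeta^3\ne1$, $\zeta^4\ne1$ and $B(\zeta,\bar\zeta)\ne0$. We call it the seed, and denote its mean by $\mu_1$.

For any $\mu>\mu_1+2|\beta|$, Lemmas 2 and 3(a) give critical laws of order $2$ at $\zeta$ with mean exactly $\mu$. Their values of $D(\zeta^2)$ approach that of the seed. Since $B(\zeta,1)$ is nonreal, the right side of Eq. (D2), evaluated with the seed's $D(\zeta^2)$, vanishes for at most one $\mu$. So for every $\mu$ above some $\mu_0$, there is a critical law of order $2$ with mean $\mu$ and $X_0\ne0$. Lemmas 2 and 3(b) then give the following.

$(\ast\ast)$ *For every $m\ge2$ there is a critical law of order $m$ at $\zeta$ with mean $\mu$ and $X_0\ne0$.*

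Let $\rho^\circ$ be such a law with $m=K+1$.

*Step 3: frequencies and gains.* Given $V$ and $\eta$, take the system of Lemma 4. Choose $\nu\in\mathbb R^n$ with rationally independent entries, and let $\nu_j=j\cdot\nu$ for $j\in\mathcal J$. By Lemma 3(c), take a profile of order $m$ with zeros $i\nu_j$ and
$$D_mE'(i\nu_j)=-\frac{X_0}{2\kappa_j}.$$
Apply Lemma 2 to $\rho^\circ$. The resulting law has simple zeros at $\zeta_j=\zeta e^{i\varepsilon\nu_j}$ and their conjugates, and all its other zeros lie inside the disc. As $\varepsilon\to0$, for $j,a,b,c\in\mathcal J$,
$$\varepsilon^{1-m}\zeta_jD_\varepsilon'(\zeta_j)\to-\frac{X_0}{2\kappa_j},\qquad X_\varepsilon(\zeta_a,\zeta_b,\bar\zeta_c)\to X_0.\tag{D3}$$

For small $\varepsilon$, no product of two of these neutral eigenvalues is a zero of $D_\varepsilon$, because $\zeta^3\ne1$. Since also $\zeta^4\ne1$, the only triple products that are zeros are $\zeta_a\zeta_b\bar\zeta_c=\zeta_j$ and their conjugates. By rational independence, this equality holds exactly when $a+b-c=j$.

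*Step 4: the normal form.* We use the standard order-by-order computation [16]. Introduce conjugate indices by $z_{-j}=\bar z_j$ and $\zeta_{-j}=\bar\zeta_j$. Define
$$v(z)=\sum_{a\in\pm\mathcal J}z_a-\frac12\sum_{a,b\in\pm\mathcal J}\frac{B(\zeta_a,\zeta_b)}{D_\varepsilon(\zeta_a\zeta_b)}z_az_b+v_3(z),$$
where $v_3$ is a real cubic polynomial to be chosen. Define also
$$R(z)_j=\zeta_j\,(z_j+G_j(z)),\qquad G_j(z)=-\frac1{2\zeta_jD_\varepsilon'(\zeta_j)}\sum_{\substack{a,b,c\in\mathcal J\\a+b-c=j}}X_\varepsilon(\zeta_a,\zeta_b,\bar\zeta_c)\,z_az_b\bar z_c.$$

Substitute $v_{t+i}=v(R^iz)$ into Eq. (D1), using $(R^iz)_j=\zeta_j^i(z_j+i\,G_j(z))+O(|z|^5)$ for each integer $i$. The linear and quadratic terms cancel. Apart from the contribution of $v_3$, the cubic terms are
$$2\operatorname{Re}\sum_{j\in\mathcal J}\zeta_jD_\varepsilon'(\zeta_j)G_j(z)+\frac16\sum_{a,b,c\in\pm\mathcal J}X_\varepsilon(\zeta_a,\zeta_b,\zeta_c)\,z_az_bz_c.$$
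Our choice of $G_j$ cancels every monomial with $D_\varepsilon(\zeta_a\zeta_b\zeta_c)=0$. We choose $v_3$ to cancel the others. The residual is then $O(|z|^4)$.

*Step 5: the trapping region.* With $\varepsilon$ fixed, move each zero $\zeta_j$ to $\zeta_j(1+\delta^2\lambda_j)$ while keeping the total mass and the first $K$ moments. This is an invertible Hermite system for the first $2|\mathcal J|+K+1$ probabilities, which are positive when $\varepsilon$ is small. For small $\delta$ we obtain a law $\rho$ that depends smoothly on $\delta^2$.

Set $R_\delta(z)_j=\zeta_j[(1+\delta^2\lambda_j)z_j+G_j(z)]$ and keep $v(z)$ unchanged. The linear terms of the residual still vanish, so the residual is $O(\delta^2|z|^2+|z|^4)$.

In the variables $v_t$, define the history
$$\Phi(z)=\big(v(z),v(R_\delta^{-1}z),\dots,v(R_\delta^{-L}z)\big).$$
Its derivative at $0$ is an isomorphism onto the real eigenspace of the nearly neutral eigenvalues. Let $y$ range over the complementary invariant subspace. For small $\delta$, the linearization $\mathsf A$ of $F$ contracts that subspace by a fixed factor in a suitable norm. Also, $(z,y)\mapsto\Phi(z)+y$ gives coordinates near $0$, with bounds uniform in $\delta$.

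Eq. (D1) is affine in $v_{t+1}$ with coefficient near $1$. So for $|z|=O(\delta)$ and $|y|\le\delta^3$,
$$F(\Phi(z)+y)=\Phi(R_\delta z)+\mathsf Ay+O(\delta^4).$$
In particular, the new value of $|y|$ is less than $\delta^3$. Rescale by $z=\delta\varepsilon^{(m-1)/2}\tilde z$. By Eq. (D3), for $\tilde z\in\mathcal U$ the new amplitudes are
$$\tilde z_j^{\,+}=\zeta_j\Big(\tilde z_j+\delta^2\big[\lambda_j\tilde z_j+\kappa_jN_j(\tilde z)+\mathrm{err}_j\big]\Big).\tag{D4}$$
The error is uniformly as small as we wish if we choose first $\varepsilon$ and then $\delta$ small.

The entries of each $j\in\mathcal J$ sum to $1$. Writing $\zeta=e^{i\omega}$, we therefore have $\zeta_j=e^{ij\cdot\vartheta}$ with $\vartheta=\omega(1,\dots,1)+\varepsilon\nu$. Thus the prefactors in Eq. (D4) form a torus rotation, which changes neither $x$ nor the functions $\Gamma_i$.

What remains is a perturbed Euler step of length $\tau=\delta^2$ for Eq. (C1). By compactness, each $\Gamma_i$ strictly decreases near its zero set in $\mathcal U$ and stays negative elsewhere. Hence
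$$U=\{\tilde z\in\mathcal U,\ |y|\le\delta^3\}$$
is mapped into its interior. It lies in $\Omega$ because it is close to the equilibrium. The readout $\Pi=x(\tilde z)$ satisfies Eq. (4), and it inherits a right inverse by setting $y=0$. Properties (i) and (ii) follow from Lemma 2 and the construction of $\rho$.

*Step 6: the WMD parameters.* Take $\alpha=0.8$, $p=0.02$, $h=-5$ and $\mu=100$. Then $a^*=1/121$, $J=121(5-\log49)$, $k=0.016$ and $\gamma\approx1.04881$.

The geometric law $S_j=\theta^{j-1}$ with $\theta=(1-k)/\gamma\approx0.93820$ has
$$D(z)=\frac{z^2-(\gamma+\theta)z+1}{z-\theta}.$$
Its zeros are $e^{\pm i\omega}$, with $\omega\approx0.1140$. Truncate this law far out, and adjust its first three entries to restore the total mass and these zeros. As the truncation recedes, the change in $D$ tends to zero uniformly on $|z|\ge r$ for any $r\in(\theta,1)$. By Rouché's theorem we obtain a seed.

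For this seed $\mu_1\approx16.2$ and $|\beta|\approx12.8$, so $\mu_1+2|\beta|<100$. At $\mu=100$, Eq. (D2) gives
$$X_0\approx(1.46+0.11i)-(0.61+0.10i)-(0.26-2.87i)=0.59+2.88i\ne0.$$
Steps 2–5 therefore apply with $\mu=100$. ∎

## Appendix E: Measuring the attractors

**Proof of the corollary.** We apply Theorem 2 with small $\eta$. Let $\iota$ be the right inverse of $\Pi$, and interpolate readouts linearly between time steps.

For coexistence, choose a target that points inward on the boundaries of many disjoint balls. Their preimages in $U$ are disjoint nonempty compact sets, each mapped into its own interior.

For dimension, take $V(x)=(1-4|x|^2)x$. A readout that starts on the unit sphere never enters the ball $|x|\le1/4$. So $\Pi\circ F^t\circ\iota$ is homotopic to the identity through maps that keep the sphere outside this ball. By the Brouwer degree, its image contains the ball. By compactness, so does $\Pi(\bigcap_tF^t(U))$. Since $\Pi$ is smooth, this attracting set has Hausdorff dimension at least $d$.

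For entropy, take a smooth target in dimension three that contains a suspension of Smale's horseshoe. We use the crossing argument for topological horseshoes [17]. A readout that starts in the horseshoe square returns to the section transversally, within a bounded time, and uniformly close to its horseshoe image. Its successive crossing points depend continuously on the initial state.

Suppose that the $n$th crossings of a path of initial states traverse the square in the expanding direction. Then the path has two subpaths whose $n$th crossings lie in two fixed separated strips, and whose next crossings again traverse the square. We start with the image under $\iota$ of a traversing segment. By induction, every binary word of length $n$ is followed by some orbit within $O(n)$ steps. Different words give uniformly separated orbits, so the entropy is positive. ∎

**Proof of Theorem 3.** The upper bound is a covering argument in the spirit of [18]. Let $\vartheta=e^{1/\sigma}$ and use the norm $\|\mathbf a\|=\max_j\vartheta^{-j}|a_{t-j}|$. The tail condition gives
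$$\sum_jS_j\vartheta^j=\frac{\vartheta\,\langle\vartheta^T-1\rangle}{\vartheta-1}\le1+\sigma.$$
Since $|f'|\le|J|/4$ and $0\le q_t\le1$, the new coordinate $a_{t+1}$ is Lipschitz on $\Omega$ with constant $\Lambda=\sigma+2+|J|/4$. The other coordinates are shifted, which divides their weights by $\vartheta$.

The image of a set of diameter $r$ is therefore covered by $\lceil\vartheta\Lambda\rceil\le\vartheta(\Lambda+1)$ sets of diameter at most $r/\vartheta$. Iterating from $\Omega$ gives
$$\dim\mathcal A\le\frac{\log[\vartheta(\Lambda+1)]}{\log\vartheta}=1+\sigma\log(\sigma+3+|J|/4).$$

For the lower bound, we use the fact that a long delay creates many closely spaced eigenvalues [19]. The fixed mean allows only a tiny probability at that delay, and we compensate with a zero of high order.

Take the law of $(\ast\ast)$ with $m\ge3$ and $1-1/(m-1)>\theta$. Put $n=\lfloor\sigma\log2\rfloor$ and $\varepsilon=n^{-1/(m-1)}$. Add mass $\varepsilon^m$ at $j=n$, which raises the mean by $\varepsilon$. Restore the total mass and the mean by a correction $\xi=O(\varepsilon)$ on $j\le3m+1$, with $\hat\xi$ vanishing to order $m$ at $\zeta$ and $\bar\zeta$. For large $\sigma$ the result is a law supported in $[1,n]$, so $\langle e^{T/\sigma}\rangle\le2$.

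For $z=\zeta e^u$ with $u=O(\varepsilon)$, Eq. (A1) turns the eigenvalue equation into
$$e^{-nu}=\Xi(u),\qquad \Xi(u)=-\beta\zeta^n(u/\varepsilon)^m(1+o(1)).$$
Fix a small $c>0$. On the disc $|u-ic\varepsilon|\le c\varepsilon/2$, we have $|\Xi|\le1/2$, and $\Xi$ has an analytic logarithm bounded independently of $n$.

Since $n\varepsilon\to\infty$, Rouché's theorem gives a solution of
$$nu+\log\Xi(u)=2\pi il$$
in this disc for each integer $l$ with $|2\pi l/n-c\varepsilon|\le c\varepsilon/4$. These solutions are distinct, and each has $\operatorname{Re}u=-n^{-1}\log|\Xi|>0$.

The equilibrium thus has a strong unstable manifold of dimension at least a constant times $n\varepsilon=n^{1-1/(m-1)}$. Its points near the equilibrium have backward orbits in $\Omega$, so they lie in $\mathcal A$. Hence $\dim\mathcal A\ge\sigma^\theta$ for all large $\sigma$. ∎
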